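# Counting Answers without Covering Frontiers: Helly Numbers and Hybrid Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting the answers to a conjunctive query is #P-hard even for acyclic queries. Chen, Greco, Mengel and Scarcello regain tractability by covering the frontiers of the existential variables, or by bounding degrees in the database. We ask which other properties of the data make it unnecessary to cover frontiers, and settle this for all classes of databases defined by linear identities of polymorphisms.

We show that bounded generalized hypertree width suffices for polynomial-time counting when, in each bag of a given decomposition, the witness sets of the answers have bounded Helly number. Every set of linear identities either forces such a bound or leaves counting #P-hard on star queries. For recursively enumerable classes of bounded-arity queries without self-joins or constants, we then determine, under any consistent linear identities, whether counting is #W[1]-hard or reduces to deciding cliques. Only two width measures arise. Finally, over a fixed database, with constants allowed and assuming the Exponential Time Hypothesis, answers can be counted in time single-exponential in the treewidth exactly when the database has an edge polymorphism.

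## 1. Introduction

### 1.1. Counting with Projections

We study the problem of counting the answers to a conjunctive query $Q$ on a database $D$, where both belong to the input. Without existential variables, a decomposition of bounded width makes the problem easy. With them, one answer may have many witnesses, and the problem is #P-hard for acyclic queries [PS13].

Chen, Greco, Mengel and Scarcello [CGMS23] develop two remedies. The structural one requires the decomposition to cover every *frontier*, the set of free variables adjacent to a connected group of existential variables. The hybrid one treats some existential variables as free, provided that the data leave them few possible values. Simple instances can fall outside both.

**Example 1.1.** A project has $n$ tasks, and time is measured by the integers $1,\dots,m$. The database has two kinds of relations:

- $\mathit{in}_i(x,y)$: a shift for task $i$ is offered at time $x$, and $x\le y\le x+\ell_i$;
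- $\mathit{after}_{ij}(y,y')$: we have $y'\ge f_{ij}(y)$, where the nondecreasing function $f_{ij}$ describes a time-dependent delay.

Let $P$ be a connected dependency graph of treewidth two. The choices of shifts that admit a schedule are the answers to

$$\exists Y_1,\dots,Y_n\ \bigwedge_i \mathit{in}_i(X_i,Y_i)\wedge\bigwedge_{(i,j)\in P}\mathit{after}_{ij}(Y_i,Y_j).$$

All free variables lie in one frontier, and there need be no key or small degree to exploit. However, every relation is closed under taking the coordinatewise median of three tuples. We shall see that this closure property is enough. ◁

An operation under which all relations of a database are closed is a *polymorphism*. In constraint satisfaction, the standard way to specify well-behaved data is to require polymorphisms satisfying a set $\Sigma$ of *linear identities*, that is, identities without nested operations. For instance, the median satisfies the majority identities $f(y,x,x)=f(x,y,x)=f(x,x,y)=x$. We call $\Sigma$ a *linear condition*, and a database with such polymorphisms a *$\Sigma$-database*. Our question is the following.

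> For which $\Sigma$ can answers on $\Sigma$-databases be counted without covering frontiers, and what then replaces the frontier hypergraph?

### 1.2. Contributions

#### Helly Numbers and Tractable Instances

An *evaluated decomposition* is a tree decomposition of $Q$ with a table at each bag, such that the join of the tables is the set of all satisfying substitutions. At a given bag, the *witness set* of an answer consists of the rows used by the satisfying substitutions that extend this answer.

**Definition 1.2.** The *Helly number* of a finite family of nonempty sets is the least $d\ge1$ such that every subfamily with empty intersection contains at most $d$ members whose intersection is already empty. The Helly number of an evaluated decomposition is the maximum, over its bags, of the Helly number of the family of witness sets.

**Theorem 1.3.** *Suppose we are given $Q$, $D$, a number $d$, and an evaluated decomposition of Helly number at most $d$ whose tables have at most $N\ge2$ rows. Then the answers can be counted in time $N^{O(d)}L^{O(1)}$, where $L$ is the input size.*

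A degree bound $h$ in the sense of [CGMS23] limits every witness set to $h$ rows, and hence the Helly number to $h+1$. Theorem 1.3 therefore recovers tractability for constant degree, and it also permits arbitrarily large witness sets. The bound on the Helly number is a promise, which the algorithm does not verify.

#### A Dichotomy for Properties of the Data

In Section 4 we define explicit linear conditions $\mathsf H_2,\mathsf H_3,\dots$, and call $\Sigma$ *Helly* if it implies one of them.

**Theorem 1.4.** *Let $\Sigma$ be a linear condition.*

1. *If $\Sigma$ is Helly then, for every fixed $k$, the answers to queries of generalized hypertree width at most $k$ on $\Sigma$-databases can be counted in polynomial time.*
2. *Otherwise, counting answers on $\Sigma$-databases is #P-hard, already for the star queries $\exists Y\bigwedge_{i=1}^n r_i(X_i,Y)$.*

Domains and arities are unrestricted, and the polymorphisms are neither given nor computed. The first case includes the Mal'tsev, majority, near-unanimity and edge identities. The borderline also separates two consecutive classical conditions: 3-permutability is tractable and 4-permutability is hard.

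#### Limits of Tractability

Let $\mathcal{FH}(Q,\bar S)$ be the frontier hypergraph of $Q$ when the variables in $\bar S$ are regarded as free. Define the *frontier width* and the *pseudo-free width* by

$$\mathrm{fw}(Q)=\mathrm{tw}\big(\mathcal{FH}(Q,\mathit{free}(Q))\big),\qquad \mathrm{pfw}(Q)=\min_{\mathit{free}(Q)\subseteq\bar S\subseteq \mathit{vars}(Q)}\mathrm{tw}\big(\mathcal{FH}(Q,\bar S)\big).$$

A star with $n$ leaves has frontier width $n-1$ and pseudo-free width at most $1$.

A query is *simple* if no relation symbol occurs twice. For simple bounded-arity queries on arbitrary databases, the #W[1]-hard case of the trichotomy in [CGMS23] is that of unbounded frontier width. We show that a consistent linear condition either leaves this borderline in place or allows an unrestricted choice of pseudo-free variables. Here *consistent* means satisfiable on a set with at least two elements.

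Let $\#\mathrm{CQ}[\mathbf C,\Sigma]$ be the problem of counting answers for queries in $\mathbf C$ on $\Sigma$-databases, parameterized by the query size.

**Theorem 1.5.** *Let $\Sigma$ be a consistent linear condition, and let $\mathbf C$ be a recursively enumerable class of simple, constant-free queries of bounded arity. Put $w_\Sigma=\mathrm{pfw}$ if $\Sigma$ is Helly, and $w_\Sigma=\mathrm{fw}$ otherwise.*

1. *If $w_\Sigma$ is bounded on $\mathbf C$, then $\#\mathrm{CQ}[\mathbf C,\Sigma]$ FPT-reduces to the decision problem Clique. It is in FPT if, in addition, $\mathbf C$ has bounded treewidth or $\Sigma$ implies near-unanimity identities.*
2. *If $w_\Sigma$ is unbounded on $\mathbf C$, then $\#\mathrm{CQ}[\mathbf C,\Sigma]$ is #W[1]-hard.*

In particular, for such classes on majority databases, counting is in FPT if and only if the pseudo-free width is bounded, assuming $\mathrm{FPT}\ne\#\mathrm{W}[1]$.

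#### Fixed Databases

Over a fixed database, the general bound for counting answers is doubly exponential in the treewidth. For propositional formulas this is optimal under the Exponential Time Hypothesis (ETH) [FHMTW23]. We determine, for all finite domains, when a single exponential suffices.

**Theorem 1.6.** *Fix a database $\Gamma$. Consider the problem of counting the answers on $\Gamma$ to a query, possibly with constants, given with a tree decomposition of width $w$. Let $L$ be the input size.*

1. *If $\Gamma$ has an edge polymorphism, the problem can be solved in time $2^{O(w)}L^{O(1)}$.*
2. *Otherwise, it cannot be solved in time $2^{o(w\log w)}L^{O(1)}$ unless ETH fails.*

### 1.3. Related Work

The classifications in [DM15, CGMS23, DRW19] restrict the query and allow all databases. Feier, Lutz and Przybyłko [FLP21] extend this line to guarded dependencies. The closest data-dependent algorithms are that of Pichler and Skritek [PS13] and its refinement by degrees in [CGMS23]. In the latter, degree $h$ costs only a factor $4^h$, so that bound can be better than ours when $h$ grows. An earlier result of a similar kind counts the words accepted by automata of bounded ambiguity [SH85].

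Bulatov's dichotomy [Bul13] fixes the database and allows all quantifier-free queries. Its tractable cases all have Mal'tsev polymorphisms, so it excludes majority examples such as 2-SAT. Chen and Larose [CL17] study the decision problem under the promise of a linear condition. The connection between near-unanimity operations and Helly-type properties goes back to Baker and Pixley [BP75]. Edge operations were introduced in [BIMMVW10], where they are shown to characterize algebras with few subpowers.

Several of our tools have earlier sources.

- Lemma 3.1 belongs to the study of shortened inclusion–exclusion formulas [NW92, GMPST15]. Its proof combines Clarkson's constraint-collecting argument [Cla95] with the pairing argument from the theory of evasiveness [RV76].
- Compressing partial solutions by Gaussian elimination follows the rank-based approach of [BCKN15].
- Lemma 6.1 is a variant of the pentagon construction of [BCV13].
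- Lower bounds of the form $2^{\Omega(w\log w)}$ for connectivity counting problems appear in [MN23].

### 1.4. Organization

Section 2 fixes notation. Section 3 presents the algorithm, and Section 4 proves the dichotomy for linear conditions. Section 5 treats classes of bounded-arity queries, and Section 6 treats fixed databases. Section 7 lists open questions.

## 2. Preliminaries

**Conjunctive Queries.** A database $D$ is a finite structure with finitely many relations, and $A$ denotes its domain. We write $Q^D$ for the set of substitutions $\mathit{vars}(Q)\to A$ that satisfy all atoms of $Q$. The *answers* are their restrictions to $\mathit{free}(Q)$. For an answer $a$ and a set $\bar Y$ of variables, the witness set is

$$W_{\bar Y}(a)=\{\theta|_{\bar Y} : \theta\in Q^D,\ \theta|_{\mathit{free}(Q)}=a\}.$$

The bracket $[\varphi]$ is $1$ if $\varphi$ holds and $0$ otherwise.

**Decompositions.** In the *primal graph* of $Q$, two variables are adjacent if they occur in a common atom. Tree decompositions $(T,\chi)$ and the treewidth of $Q$ refer to this graph, and the same convention applies to hypergraphs. A generalized hypertree decomposition of width $k$ additionally covers each bag $\chi(p)$ by at most $k$ atoms. For fixed $k$, if one exists, then one of width at most $3k+1$ can be found in polynomial time [AGG07].

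To evaluate such a decomposition, join the atoms covering $\chi(p)$, project onto $\chi(p)$, and keep the rows that satisfy all atoms contained in $\chi(p)$. For fixed width, the resulting tables $r_p$ have polynomial size, and their join is $Q^D$. Similarly, a tree decomposition of width $w$ can be evaluated with tables of at most $|A|^{w+1}$ rows.

**Frontiers.** For $\bar S\subseteq\mathit{vars}(Q)$, an *$[\bar S]$-component* is a connected component of the primal graph with $\bar S$ deleted. Its *frontier* is its set of neighbours in $\bar S$. The hypergraph $\mathcal{FH}(Q,\bar S)$ has node set $\bar S$. Its hyperedges are these frontiers and the variable sets of the atoms lying entirely in $\bar S$.

**Linear Conditions.** In a linear identity, each side is a variable or a single operation symbol of positive arity applied to variables. A *$\Sigma$-algebra* is a set with operations satisfying $\Sigma$. Thus $D$ is a $\Sigma$-database if $A$ carries a $\Sigma$-algebra whose operations, applied coordinatewise, preserve every relation of $D$. We say that $\Sigma$ *implies* $\Sigma'$ if the symbols of $\Sigma'$ can be replaced by terms so that its identities hold in every $\Sigma$-algebra.

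Polymorphisms preserve all relations defined by constant-free conjunctive queries. *Idempotent* polymorphisms, those with $f(x,\dots,x)=x$, do so even when constants are used.

For $d\ge2$, a *$d$-edge operation* $e(z_0,\dots,z_d)$ satisfies $d$ identities. The $l$-th says that its value is $x$ when $z_l=y$, also $z_0=y$ if $l\le2$, and all remaining arguments are $x$. A 2-edge operation is a Mal'tsev operation with permuted arguments. A *near-unanimity operation* of arity $d\ge3$ returns $x$ whenever all but one of its arguments equal $x$. Adding a dummy argument turns it into a $d$-edge operation.

**Retractions.** We use the following standard fact; see [BOP18].

**Observation 2.1.** *Let $\mathbf A$ be a $\Sigma$-algebra, and let $\iota:B\to A$ and $\rho:A\to B$ satisfy $\rho\iota=\mathrm{id}$. Then the operations $f(b_1,\dots,b_r)=\rho(f^{\mathbf A}(\iota b_1,\dots,\iota b_r))$ make $B$ a $\Sigma$-algebra.*

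Indeed, evaluate a linear identity in $\mathbf A$ on elements $\iota b$ and apply $\rho$ to both sides. If $\Sigma$ is consistent, taking $\mathbf A$ to be a large power of a nontrivial model shows that every nonempty finite set carries a $\Sigma$-algebra.

**Reductions.** All reductions are Turing reductions. Those that target a problem on $\Sigma$-databases query only $\Sigma$-databases. Counting the $k$-cliques of a graph is #P-hard when $k$ is part of the input, and #W[1]-hard when $k$ is the parameter [FG04]. ETH implies that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

## 3. Hybrid Tractability via Helly Numbers

### 3.1. Short Inclusion–Exclusion

Inclusion–exclusion expresses that a witness set is nonempty as a signed sum over all its nonempty subsets. Under a Helly bound, small subsets suffice.

**Lemma 3.1.** *Let $\mathcal F$ be a family of nonempty subsets of a finite nonempty set $B$, with Helly number at most $d$. There are integers $\omega(Z)$, for $Z\subseteq B$ with $1\le|Z|\le d$, such that*

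$$\sum_{Z}\omega(Z)\,[Z\subseteq F]=1\qquad\text{for every }F\in\mathcal F.$$

*Proof.* For $J\subseteq\mathcal F$ put $f(J)=[\bigcap J\ne\emptyset]$, where $\bigcap\emptyset=B$. Define

$$g(I)=\sum_{I\subseteq J\subseteq\mathcal F}(-1)^{|J\setminus I|}f(J).$$

Möbius inversion gives $f(J)=\sum_{I\supseteq J}g(I)$. For $Z\subseteq B$, let $I(Z)=\{F\in\mathcal F: Z\subseteq F\}$.

We claim that if $g(I)\ne0$, then $I=I(Z_I)$ for some $Z_I$ with $1\le|Z_I|\le d$. The lemma follows by setting $\omega(Z_I)=g(I)$ and all other weights to zero, since

$$1=f(\{F\})=\sum_{I\ni F}g(I)=\sum_Z\omega(Z)[Z\subseteq F].$$

To prove the claim, fix $I$ with $g(I)\ne0$. Then $\bigcap I\ne\emptyset$. Fix linear orders on $B$ and $\mathcal F$. For each $J\supseteq I$, run the following procedure, starting from $J_0=I$. For $t=1,\dots,d$, as long as $\bigcap J_{t-1}$ is nonempty, let $b_t$ be its least element and put

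$$J_t=J_{t-1}\cup\{F\in J: b_t\notin F\}.$$

Let $Z(J)$ be the set of chosen elements, and let $J^*$ be the last family computed. Then $1\le|Z(J)|\le d$ and $I\subseteq I(Z(J))$.

We first show that $f(J^*)=f(J)$. Since $J^*\subseteq J$, it is enough to exclude the case $\bigcap J=\emptyset\ne\bigcap J^*$. In that case all $d$ rounds are executed. Choose $K\subseteq J$ with $|K|\le d$ and empty intersection. Each $b_t$ is missed by some member of $K$. This member is not in $J_{t-1}$, and it is added to $J_t$. Hence $K\subseteq J^*$, a contradiction.

Now suppose that $I\ne I(Z(J))$ for every $J\supseteq I$, and let $F(J)$ be the least member of $I(Z(J))\setminus I$. This set contains every $b_t$, so the procedure never adds it. Inserting $F(J)$ into $J$, or deleting it from $J$, therefore leaves the whole run unchanged. In particular, it preserves $Z(J)$, $F(J)$ and $f(J)=f(J^*)$. This is a sign-reversing involution on the terms of $g(I)$, so $g(I)=0$. The contradiction proves the claim. ∎

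### 3.2. Tractability of Counting

The weights in Lemma 3.1 depend on the entire answer set, which may be exponentially large. The algorithm uses only their existence.

*Proof of Theorem 1.3.* We may assume that no table is empty. Root the tree $T$, and duplicate vertices until each has at most two children. Assign every free variable to one vertex whose bag contains it, called its *owner*. Let $O_p$ be the set of variables owned by $p$, and let $F_p$ be the set of those owned in the subtree $T_p$.

A *selection* on a connected part of $T$ chooses one row from each of its tables so that adjacent rows agree on shared variables. By the connectedness condition, selections on $T$ correspond to elements of $Q^D$. A selection *respects* an assignment to some free variables if each of these variables has its assigned value in the row of its owner.

For $a:F_p\to A$, let $\mathit{In}_p(a)$ be the set of rows chosen at $p$ by selections on $T_p$ that respect $a$. For $e:\mathit{free}(Q)\setminus F_p\to A$, define $\mathit{Out}_p(e)$ in the same way, using selections on $(T\setminus T_p)\cup\{p\}$.

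The two parts share only $p$. Thus $\mathit{In}_p(a)\cap\mathit{Out}_p(e)$ is the witness set of $a\cup e$ if this is an answer, and is empty otherwise. Write $\mathit{ans}$ for the indicator function of the answers. Lemma 3.1 gives

$$\mathit{ans}(a\cup e)=\sum_{Z\subseteq r_p,\ 1\le|Z|\le d}\omega_p(Z)\,[Z\subseteq\mathit{Out}_p(e)]\,[Z\subseteq\mathit{In}_p(a)].\tag{1}$$

Call the vector $v_p(a)=([Z\subseteq\mathit{In}_p(a)])_Z$ the *signature* of $a$. It has at most $s=N^d$ coordinates and can be computed after a bottom-up pass of semijoins. By (1), for each fixed $e$ the value $\mathit{ans}(a\cup e)$ is a linear function of $v_p(a)$.

A *summary* for $p$ is a list of assignments $a_i:F_p\to A$ with rational weights $c_i$ such that

$$\sum_i c_i\,\mathit{ans}(a_i\cup e)=\sum_{a:F_p\to A}\mathit{ans}(a\cup e)\qquad\text{for every }e.\tag{2}$$

We compute summaries of length at most $s$ from the leaves upwards, using two steps at each vertex.

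*Combination.* Let $(a_i,c_i)_i$ and $(a'_j,c'_j)_j$ be the summaries of the children of $p$. A missing child contributes the empty assignment with weight $1$. List all assignments $o\cup a_i\cup a'_j$, with weight $c_ic'_j$, where $o$ ranges over the projection of $r_p$ onto $O_p$.

This list is a summary for $p$. To see this, apply (2) for one child and then for the other, each time treating all remaining variables as part of $e$. Assignments $o$ outside the projection extend to no answer. The list has length at most $Ns^2$.

*Compression.* Choose a sublist whose signatures form a basis for the span of all listed signatures. By Gaussian elimination, give it new weights so that the weighted sum of signatures is unchanged. By (1), the result is again a summary, and its length is at most $s$.

At the root, $e$ is empty. By (2), the number of answers is then $\sum_i c_i[\mathit{In}_{\mathit{root}}(a_i)\ne\emptyset]$.

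It remains to bound the size of the weights. Write each summary over a common denominator, and consider the largest bit length among its numerators and denominator. Combination adds these bit lengths for the two children. Compression sums at most $Ns^2$ terms and solves a nonsingular $0/1$ system of order at most $s$. By Cramer's rule, this adds $O(s\log s)$ bits. All weights therefore have $O(|T|\,s\log s)$ bits, and the total time is $N^{O(d)}L^{O(1)}$. ∎

## 4. Helly Conditions

### 4.1. The Tractable Side

**Definition 4.1.** For $d\ge2$, let $E_d=\{(i,j):0\le i\le d,\ 1\le j\le d,\ i\ne j\}$. The condition $\mathsf H_d$ has operation symbols $s_1,\dots,s_d$, with arguments indexed by $E_d$. Its identities are, for $1\le l\le d$,

$$s_l\big(x_i:(i,j)\in E_d\big)=x_l,\qquad s_l\big(y_j:(i,j)\in E_d\big)=s_1\big(y_j:(i,j)\in E_d\big).$$

A linear condition is *Helly* if it implies $\mathsf H_d$ for some $d$.

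**Lemma 4.2.** *If $D$ is an $\mathsf H_d$-database, then for every query $Q$ and every $\bar Y\subseteq\mathit{vars}(Q)$, the family of witness sets $W_{\bar Y}(a)$ has Helly number at most $d$.*

*Proof.* The first identity makes each $s_l$ idempotent. These operations therefore preserve the relation $R=\{(a,b):b\in W_{\bar Y}(a)\}$.

Suppose that $W_{\bar Y}(a_0),\dots,W_{\bar Y}(a_M)$ is a minimal family with empty intersection, where $M\ge d$. For $1\le j\le d$, choose $b_j$ in all these sets except $W_{\bar Y}(a_j)$. Let $b$ be the common value of the expressions $s_l(b_j:(i,j)\in E_d)$.

We have $(a_i,b_j)\in R$ for all $(i,j)\in E_d$. Applying $s_l$ to these pairs gives $(a_l,b)\in R$ for $1\le l\le d$. If $i=0$ or $i>d$, then $(a_i,b_j)\in R$ for every $j$, and idempotence gives $(a_i,b)\in R$. Hence $b$ lies in every member of the family, a contradiction. ∎

**Example 4.3.** The $d$-edge identities imply $\mathsf H_d$. Write $z_{ij}$ for the argument indexed by $(i,j)$, and define $s_l$ by filling the positions of the edge operation $e$ as follows:

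- position $0$ receives $z_{01}$ if $l\le2$, and $z_{l1}$ otherwise;
- position $l$ receives $z_{0l}$;
- every other position $j$ receives $z_{lj}$.

Substituting $x_i$ for $z_{ij}$ gives $x_l$, by the $l$-th edge identity. Substituting $y_j$ gives $e(y_1,y_1,y_2,\dots,y_d)$ for every $l$. In particular, the Helly number in Example 1.1 is at most three. ◁

**Example 4.4.** The $n$-permutability identities [HM73] are

$$p_1(x,y,y)=x,\qquad p_i(x,x,y)=p_{i+1}(x,y,y)\ \ (1\le i\le n-2),\qquad p_{n-1}(x,x,y)=y.$$

For $n=3$ they imply $\mathsf H_2$, through $s_1=p_1(z_{12},z_{02},z_{01})$ and $s_2=p_2(z_{02},z_{01},z_{21})$.

For $n=4$, the following operations satisfy them on two different sets.

| | On $\{0,\dots,d\}$ | On $\{1,\dots,d\}$ |
|---|---|---|
| $p_1(a,b,c)$ | $a$ if $b=c$, otherwise $0$ | $a$ |
| $p_2(a,b,c)$ | $a$ if $a=b=c$, otherwise $0$ | $c$ if $a=b$, otherwise $a$ |
| $p_3(a,b,c)$ | $c$ if $a=b$, otherwise $0$ | $c$ |

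The set $E_d$ is a subalgebra of the product of these two algebras. Terms satisfying $\mathsf H_d$, applied to its elements, would give one $b\in\{1,\dots,d\}$ with $(l,b)\in E_d$ for all $l=1,\dots,d$. This fails for $l=b$. Hence 4-permutability is not Helly. ◁

### 4.2. The Hard Side

We next show that, when all the conditions $\mathsf H_d$ fail, $\Sigma$-databases can encode arbitrary set systems.

**Lemma 4.5.** *Suppose that $\Sigma$ is not Helly. Let $V$ and $B$ be finite sets with $|B|\ge2$, and let $\top\notin V$. There are $\Sigma$-algebras on $V\cup\{\top\}$ and on $B$ with the following property. For every choice of sets $F_v\subseteq B$ with $F_\top=B$, the relation $\{(v,b):b\in F_v\}$ is a subalgebra of their product.*

*Proof.* An inconsistent condition implies every condition, so $\Sigma$ is consistent. In particular, the generators of a free $\Sigma$-algebra are distinct.

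Write $B=\{1,\dots,n\}$. Let $\mathbf X$ and $\mathbf Y$ be the free $\Sigma$-algebras on $x_0,\dots,x_n$ and $y_1,\dots,y_n$, respectively. Let $R$ be the subalgebra of $\mathbf X\times\mathbf Y$ generated by the pairs $(x_i,y_j)$ with $(i,j)\in E_n$.

Suppose that some $y$ satisfied $(x_l,y)\in R$ for all $l\in B$. The terms producing these pairs from the generators would then satisfy $\mathsf H_n$. We can therefore choose, for every $y$, an index $\tau(y)\in B$ such that

$$(x_{\tau(y)},y)\notin R.\tag{3}$$

Necessarily $\tau(y_j)=j$. Observation 2.1, applied to $j\mapsto y_j$ and $\tau$, gives the algebra on $B$.

Let $\mathbf U$ be the free $\Sigma$-algebra on $V\cup\{\top\}$. Retract it onto its generators by sending every other element to $\top$. Observation 2.1 gives the algebra on $V\cup\{\top\}$.

Now apply an operation $f$ to pairs $(v_t,b_t)$ with $b_t\in F_{v_t}$, for $1\le t\le r$, and let $(v,b)$ be the result. Suppose that $b\notin F_v$. Then $v\ne\top$, so $f(v_1,\dots,v_r)=v$ holds in $\mathbf U$. Moreover, $b_t\ne b$ whenever $v_t=v$.

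Let $\eta:\mathbf U\to\mathbf X$ be the homomorphism sending $v$ to $x_b$ and every other generator to $x_0$. Each pair $(\eta(v_t),y_{b_t})$ is then a generator of $R$. Applying $f$ gives

$$\big(x_b,\ f(y_{b_1},\dots,y_{b_r})\big)\in R.$$

Since $b=\tau(f(y_{b_1},\dots,y_{b_r}))$, this contradicts (3). ∎

In the reductions it is convenient to let variables range over different algebras, which we call *sorts*.

**Observation 4.6.** *Let $Q$ be simple and constant-free. Give each variable one of $c$ finite $\Sigma$-algebras as its sort. Give each atom a set of allowed assignments that is closed under the operations. Then there is a $\Sigma$-database on which the number of answers to $Q$ is a known positive multiple of the number of answers in the sorted instance. For bounded $c$ and bounded arity, it can be built in polynomial time without knowing the operations.*

*Proof.* Take the product of the $c$ sorts as the domain. In each atom, constrain only the coordinate of each variable that corresponds to its sort. This defines the relations consistently because $Q$ is simple. The product operations preserve them, and the unused coordinates of the free variables supply the known factor. ∎

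**Lemma 4.7.** *Suppose that $\Sigma$ is not Helly, and fix an arity bound. Let $Q$ be a simple, constant-free query within this bound, having a $[\mathit{free}(Q)]$-component whose frontier has at least $k\ge2$ variables. Given $Q$, $k$ and a graph $H$, the $k$-cliques of $H$ can be counted in polynomial time from the number of answers to $Q$ on one $\Sigma$-database.*

*Proof.* Let $K$ be the component, let $X_1,\dots,X_k$ belong to its frontier, and let $V$ be the vertex set of $H$. We may assume that $|V|\ge2$. Put

$$B=\{(i,j,u,u'):1\le i<j\le k,\ u,u'\in V\text{ equal or nonadjacent}\}.$$

Read such a tuple as assigning $u$ to index $i$ and $u'$ to index $j$. Let $F^i_v$ consist of the tuples that either assign $v$ to $i$ or assign nothing to $i$, and put $F^i_\top=B$.

Using the algebras of Lemma 4.5, give each $X_i$ the sort $V\cup\{\top\}$ and each variable of $K$ the sort $B$. All other variables get a one-element sort. An atom meeting $K$ requires its variables from $K$ to have a common value $b$. It also requires $b\in F^i_v$ whenever it contains $X_i$ and this variable has value $v$. The other atoms allow every assignment. All these sets are closed under the operations.

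Since $K$ is connected, $(v_1,\dots,v_k)$ gives an answer exactly when $\bigcap_iF^i_{v_i}\ne\emptyset$. This always holds if some $v_i$ is $\top$, because a tuple with $u=u'$ can be used. Otherwise it holds exactly when the vertices do not form a $k$-clique. The sorted instance therefore has

$$(|V|+1)^k-k!\cdot\#\{k\text{-cliques of }H\}$$

answers. Observation 4.6 completes the proof. ∎

*Proof of Theorem 1.4.* Suppose that $\Sigma$ implies $\mathsf H_d$. Compositions of polymorphisms are polymorphisms, so every $\Sigma$-database is an $\mathsf H_d$-database. Compute and evaluate a decomposition of width at most $3k+1$, and apply Lemma 4.2 and Theorem 1.3. This proves (1). For (2), apply Lemma 4.7 to the star with $k$ leaves, with $k$ part of the input. ∎

## 5. The Two Frontiers on Bounded Arity Instances

### 5.1. Large Pseudo-Free Width

For a graph $G$ and a vertex set $X$, the parameter $\mathrm{tw}(G,X)$ is defined as follows. It is the least width of a tree decomposition of an induced subgraph $G[S]$, with $S\supseteq X$, in which the neighbourhood of every component of $G-S$ lies in a bag. For the primal graph of $Q$ and $X=\mathit{free}(Q)$, this is exactly $\mathrm{pfw}(Q)$.

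We use the rooted grid theorem of Marx, Seymour and Wollan [MSW17], in the form given by Hodor, La, Micek and Rambaud [HLMR24].

**Theorem 5.1** ([MSW17, HLMR24]). *For every $g$ there is a $w$ such that, if $\mathrm{tw}(G,X)>w$, then $G$ has a $g\times g$ grid minor in which every branch set of the first row meets $X$.*

Such a grid makes counting hard under every consistent condition.

**Lemma 5.2.** *Let $\Sigma$ and $\mathbf C$ be as in Theorem 1.5. If $\mathrm{pfw}$ is unbounded on $\mathbf C$, then $\#\mathrm{CQ}[\mathbf C,\Sigma]$ is #W[1]-hard.*

*Proof.* Let $H$ be a graph with nonempty vertex set $V$, and let $k\ge2$. Enumerate $\mathbf C$ until a query $Q$ is found whose primal graph has a $k^2\times k^2$ grid minor with a free variable in each branch set of the first row. This search terminates by Theorem 5.1, and its cost depends only on $k$.

Assign a separate column to each pair $i<j$ of indices in $\{1,\dots,k\}$. Choose a free variable $Z_{ij}$ in the top branch set of that column. Let $T_i$ be the union of the branch sets in row $i+1$ and in the columns of all pairs containing $i$. Each $T_i$ is connected, and each variable lies in at most three of these sets. The variable $Z_{ij}$ lies exactly in $T_i$ and $T_j$.

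Fix a $\Sigma$-algebra on $V$. A variable that is not among the $Z_{ij}$ holds one vertex of $H$ for each $T_i$ containing it. Its sort is thus $V^0$, $V^1$, $V^2$ or $V^3$.

For an integer $t\ge1$, let $P_t$ contain $t$ copies of each adjacent pair in $V^2$ and one copy of every other pair. Let $\pi:P_t\to V^2$ forget the copy. The variable $Z_{ij}$ has sort $P_t$, and $\pi$ gives the vertices it holds for $i$ and $j$.

We need a $\Sigma$-algebra on $P_t$ for which $\pi$ is a homomorphism. Start with any $\Sigma$-algebra $\mathbf P'$ on this set. Apply Observation 2.1 to $V^2\times\mathbf P'$, with $\iota(z)=(\pi(z),z)$ and

$$\rho(p,z)=\begin{cases}z&\text{if }\pi(z)=p,\\ \text{the first copy of }p&\text{otherwise.}\end{cases}$$

Since $\pi\rho$ is the first projection, the resulting algebra has the required property.

Each atom requires any two of its variables that lie in the same $T_i$ to hold the same vertex for $i$. These are equalities between homomorphic images, so the allowed assignments are closed under the operations.

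By connectivity, a satisfying substitution consists of a tuple $(v_1,\dots,v_k)\in V^k$ and a copy of each pair $(v_i,v_j)$. It is determined by the free variables $Z_{ij}$. Hence the number of answers is

$$\sum_{(v_1,\dots,v_k)\in V^k}t^{\,|\{(i,j)\,:\,i<j,\ v_iv_j\in E(H)\}|}.$$

There are five sorts, so Observation 4.6 applies. Evaluate at $t=1,\dots,\binom k2+1$ and interpolate. The coefficient of $t^{\binom k2}$ is $k!$ times the number of $k$-cliques. ∎

### 5.2. Frontier Size

The two width measures can be far apart only if some frontier is large.

**Lemma 5.3.** *If every $[\mathit{free}(Q)]$-component has a frontier of size at most $c\ge1$, then $\mathrm{fw}(Q)+1\le c\,(\mathrm{pfw}(Q)+1)$.*

*Proof.* Take a set $\bar S$ and a tree decomposition of $\mathcal{FH}(Q,\bar S)$ that attain $\mathrm{pfw}(Q)$. In every bag, replace each existential variable by the frontier of its $[\mathit{free}(Q)]$-component. Bag sizes grow by a factor of at most $c$. We check that the result decomposes $\mathcal{FH}(Q,\mathit{free}(Q))$.

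Atoms with only free variables remain covered. If a $[\mathit{free}(Q)]$-component meets $\bar S$, its frontier is covered by construction. Otherwise it is also an $[\bar S]$-component with the same frontier, which was already covered.

For a free variable $X$, let $K_X$ consist of $X$ and all $[\mathit{free}(Q)]$-components whose frontier contains $X$. This set is connected in the primal graph. It follows that $K_X\cap\bar S$ is connected in $\mathcal{FH}(Q,\bar S)$, since any path segment outside $\bar S$ leaves from and returns to a single frontier. The new bags containing $X$ are precisely those whose old contents met $K_X\cap\bar S$. They therefore form a subtree. ∎

### 5.3. The Classification

*Proof of Theorem 1.5.* For (1), suppose that $w_\Sigma\le w$ on $\mathbf C$. By exhaustive search on $Q$, find a set $\bar S\supseteq\mathit{free}(Q)$ and a decomposition of $\mathcal{FH}(Q,\bar S)$ of width at most $w$. If $\Sigma$ is not Helly, take $\bar S=\mathit{free}(Q)$.

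For each $[\bar S]$-component, take the atoms meeting it and existentially quantify the variables of the component. This defines a relation on its frontier, which has at most $w+1$ variables. The relation can be computed by evaluating at most $|A|^{w+1}$ Boolean queries with constants on $D$. Replace the atoms by one new atom over this relation. After all replacements, we have an instance with the same answers and treewidth at most $w$.

If $\Sigma$ is not Helly, the new query is quantifier-free. Its witness sets are singletons, so their Helly number is at most two. If $\Sigma$ is Helly, the new database is still a $\Sigma$-database, and Lemma 4.2 applies. In both cases Theorem 1.3 counts the answers in polynomial time.

Boolean query evaluation belongs to W[1] [PY99], which gives the reduction to Clique. The evaluations take polynomial time if $\mathbf C$ has bounded treewidth. They also take polynomial time if $D$ has a near-unanimity polymorphism of fixed arity. In that case local consistency decides them without knowledge of the polymorphism [JCC98].

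For (2), if $\mathrm{pfw}$ is unbounded, apply Lemma 5.2. Otherwise $\Sigma$ is not Helly and $\mathrm{fw}$ is unbounded. By Lemma 5.3, the frontier sizes are then unbounded. Given $k$, enumerate $\mathbf C$ until a query with a frontier of size at least $k$ appears, and apply Lemma 4.7. ∎

## 6. Fixed Databases

Part (1) of Theorem 1.6 follows from Example 4.3, Lemma 4.2 and Theorem 1.3, since the tables have at most $|A|^{w+1}$ rows. For the lower bound, we first define a relation that switches an equivalence constraint on or off. We then use it to count subgraphs in which two given vertices are disconnected.

### 6.1. Defining a Switch

We use three known results. Here $\mathrm{Cg}$ denotes the generated congruence.

- **(Barto [Bar18], with [BIMMVW10].)** If the polymorphism algebra of a finite structure with finitely many relations generates a congruence modular variety, then the structure has an edge polymorphism.
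- **(Day [Day69].)** A variety is congruence modular if and only if, in its free algebra on $x,y,z,u$, the pair $(x,u)$ belongs to $\mathrm{Cg}(y,z)\vee(\beta\wedge\gamma)$, where $\beta=\mathrm{Cg}\{(x,u),(y,z)\}$ and $\gamma=\mathrm{Cg}\{(x,y),(z,u)\}$.
- **(Geiger [Gei68].)** A nonempty relation preserved by all polymorphisms of a finite structure is definable over it by a conjunctive query with equality.

**Lemma 6.1.** *Suppose that $\Gamma$ has no edge polymorphism. Then there are a set $F\subseteq A^\kappa$ for some $\kappa$, elements $s,t\in F$, an equivalence relation $\theta$ on $F$ separating $s$ from $t$, and a partition of $F$ into nonempty sets $\mathit{On}$ and $\mathit{Off}$, such that*

$$\mathit{Sw}=\{(b,c,c')\in F^3: b\in\mathit{Off}\ \text{ or }\ c\mathrel\theta c'\}$$

*is definable over $\Gamma$ by a conjunctive query with constants and equality.*

*Proof.* Expand $\Gamma$ by all singleton relations, and let $\mathbf A$ be the polymorphism algebra of the expansion. It is idempotent and, by Barto's theorem, its variety is not congruence modular. Let $\mathbf F$ be the free algebra of this variety on two generators $s,t$. It is a subalgebra of $\mathbf A^{\kappa}$, where $\kappa=|A|^2$.

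Map the free algebra on $x,y,z,u$ to $\mathbf F\times\mathbf F$ by

$$x\mapsto(s,s),\qquad y\mapsto(t,s),\qquad z\mapsto(t,t),\qquad u\mapsto(s,t).$$

The kernel is $\beta\wedge\gamma$. The map is onto: by idempotence, for any binary terms $f$ and $g$ it sends $f(g(x,u),g(y,z))$ to $(f(s,t),g(s,t))$.

Let $\alpha$ be the congruence on $\mathbf F\times\mathbf F$ generated by the pair $((t,s),(t,t))$. Its preimage is $\mathrm{Cg}(y,z)\vee(\beta\wedge\gamma)$. By Day's theorem, $\alpha$ does not relate $(s,s)$ to $(s,t)$.

The relation $\{(b,c,c'):(b,c)\mathrel\alpha(b,c')\}$ is a subalgebra of $\mathbf F^3$. By idempotence, fixing $b$ in it gives a congruence $\alpha_b$ of $\mathbf F$. A congruence relating $s$ and $t$ is the full relation, because their class is a subalgebra containing both generators. Thus $\alpha_t$ is full, whereas $\alpha_s$ is not.

Choose a maximal proper congruence $\theta\supseteq\alpha_s$. Put $\mathit{On}=\{b:\alpha_b\subseteq\theta\}$ and $\mathit{Off}=F\setminus\mathit{On}$. Then $s\in\mathit{On}$ and $t\in\mathit{Off}$. By maximality, $(b,c,c')\in\mathit{Sw}$ exactly when $(c,c')\in\alpha_b\vee\theta$. This join is the $|F|$-fold composition of $\alpha_b\circ\theta$, so $\mathit{Sw}$ is a subalgebra of $\mathbf F^3$. Geiger's theorem supplies the definition. ∎

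### 6.2. The Lower Bound

**Lemma 6.2.** *Let $\mathcal E$ be the edge set of the complete graph on $s,t,U_1,\dots,U_r$, without the edge $st$. Then*

$$\sum_{J\subseteq\mathcal E}(-1)^{|J|}\,[J\text{ does not connect }s\text{ to }t]=(-1)^r\,r!.$$

*Proof.* Count the proper $q$-colourings of the complete graph in which $s$ and $t$ have two prescribed distinct colours. Inclusion–exclusion over monochromatic edges gives

$$(q-2)(q-3)\cdots(q-r-1)=\sum_J(-1)^{|J|}q^{c(J)}.$$

Here $J$ ranges over the subsets of $\mathcal E$ that do not connect $s$ to $t$, and $c(J)$ counts the components containing neither vertex. The equality holds for all integers $q\ge2$, so it is a polynomial identity. Set $q=1$. ∎

*Proof of Theorem 1.6(2).* Let $\varphi$ be a 3-CNF formula with $m$ clauses and $n\ge2$ variables, all of which occur. Put $\ell=\lceil(\log_2 n)/6\rceil$ and $r=2^\ell$. Split the variables into $g=\lceil n/\ell\rceil$ groups of size at most $\ell$. Number the assignments to each group by distinct elements of $\{1,\dots,r\}$.

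An *option* for a clause assigns all groups that meet the clause, in a way that satisfies it. Each clause has at most $r^3\le8\sqrt n$ options. Satisfying assignments of $\varphi$ correspond bijectively to consistent choices of one option per clause.

*The query.* We first use variables ranging over $F$, the constants $s,t$, and the relation $\mathit{Sw}$. Introduce existential variables $U_1,\dots,U_r$ and $V_1,\dots,V_g$. The free variables are called *switches*, and the atoms are as follows.

- Each option $o$ of each clause has a switch $B_o$. Whenever $o$ gives group $i$ the assignment numbered $j$, add $\mathit{Sw}(B_o,V_i,U_j)$.
- For each pair of distinct options $o,o'$ of one clause, add $\mathit{Sw}(B_o,s,C)\wedge\mathit{Sw}(B_{o'},C,t)$, with a fresh existential variable $C$.
- Each edge $e=\{a,a'\}$ of the set $\mathcal E$ in Lemma 6.2 has a switch $B_e$. Add $\mathit{Sw}(B_e,a,a')$.

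An on/off pattern of the switches defines a graph, in which every atom whose switch is on joins its last two arguments. An assignment to the switches is an answer exactly when this graph does not connect $s$ to $t$. Necessity holds because $\theta$ separates $s$ from $t$. For sufficiency, give the value $s$ to the component of $s$ and the value $t$ to everything else.

Let $N_{ij}$ count the patterns that give answers and have exactly $i$ option switches and $j$ edge switches on. We claim that

$$\sum_j(-1)^jN_{mj}=(-1)^r\,r!\cdot\#\{\text{satisfying assignments of }\varphi\}.\tag{4}$$

The second kind of atom permits at most one option per clause, so each pattern counted on the left selects exactly one. Fix the selected options and sum over the edge switches.

If the options are inconsistent, some $V_i$ joins two distinct vertices $U_j$ and $U_{j'}$. Toggling the switch of the edge $U_jU_{j'}$ then preserves connectivity and reverses the sign. The contribution is zero.

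If the options are consistent, every $V_i$ and every variable $C$ has at most one neighbour. These vertices do not affect whether $s$ and $t$ are connected. The contribution is $(-1)^r r!$ by Lemma 6.2. This proves (4).

*Interpolation.* Let $M_1$ and $M_2$ be the numbers of option switches and edge switches. Attach $p$ atoms $\mathit{Sw}(B,X,X')$ to each option switch $B$, and $q$ such atoms to each edge switch, always using fresh free variables $X,X'$. Each added atom contributes a factor $|\theta|$ if its switch is on, and $|F|^2$ otherwise. With $\lambda=|\theta|/|F|^2$ and $\mu=|\mathit{On}|/|\mathit{Off}|$, the number of answers becomes

$$|\mathit{Off}|^{M_1+M_2}\,|F|^{2(pM_1+qM_2)}\sum_{i,j}N_{ij}\,(\mu\lambda^p)^i(\mu\lambda^q)^j.$$

Since $0<\lambda<1$, the counts for $0\le p\le M_1$ and $0\le q\le M_2$ determine all $N_{ij}$ in polynomial time.

*Width.* Put all $U_j$ and $V_i$ in every bag. Use one bag for the switches of each clause and one for each edge switch. Attach a leaf bag for each variable $C$ and each pair $X,X'$, containing also the one or two switches involved. Joining these pieces into a tree gives a decomposition of width $O(g+r^3)=O(n/\log n)$.

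Finally, replace every variable by $\kappa$ variables over $A$, and every atom by the fixed definition from Lemma 6.1. This multiplies the width by a constant. Eliminate equalities by substituting constants or identifying variables, keeping a merged variable free if one of its members was free. This preserves the count and does not increase the width. A free variable left in no atom contributes a known factor $|A|$.

We obtain polynomially many queries over $\Gamma$, each of polynomial size and width $w=O(n/\log n)$. Since $w\log w=O(n)$, an algorithm with running time $2^{o(w\log w)}L^{O(1)}$ would, by (4), decide $\varphi$ in time $2^{o(n)}$. ∎

## 7. Conclusion

A bounded Helly number of the witness sets can replace both covered frontiers and bounded degrees. Among properties of the data expressed by linear identities, the Helly conditions account for every case in which bounded hypertree width alone gives polynomial-time counting, unless $\mathrm{FP}=\#\mathrm P$.

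Three questions remain. First, Theorem 1.5 covers simple queries only. The reduction used for self-joins in [CGMS23] takes a product with the query's own structure, which need not preserve polymorphisms. Second, the first case of that theorem does not separate FPT from W[1]-hardness for every $\Sigma$. This would require a classification of Boolean query evaluation on $\Sigma$-databases. Third, we do not know whether it is decidable if a given finite linear condition is Helly.

## References

- [AGG07] I. Adler, G. Gottlob, M. Grohe. Hypertree width and related hypergraph invariants. *European J. Combin.*, 2007.
- [Bar18] L. Barto. Finitely related algebras in congruence modular varieties have few subpowers. *J. Eur. Math. Soc.*, 2018.
- [BCKN15] H. Bodlaender, M. Cygan, S. Kratsch, J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.*, 2015.
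- [BCV13] S. Bova, H. Chen, M. Valeriote. Generic expression hardness results for primitive positive formula comparison. *Inf. Comput.*, 2013.
- [BIMMVW10] J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Varieties with few subalgebras of powers. *Trans. Amer. Math. Soc.*, 2010.
- [BOP18] L. Barto, J. Opršal, M. Pinsker. The wonderland of reflections. *Israel J. Math.*, 2018.
- [BP75] K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 1975.
- [Bul13] A. Bulatov. The complexity of the counting constraint satisfaction problem. *J. ACM*, 2013.
- [CGMS23] H. Chen, G. Greco, S. Mengel, F. Scarcello. Counting solutions to conjunctive queries: structural and hybrid tractability. arXiv:2311.14579.
- [CL17] H. Chen, B. Larose. Asking the metaquestions in constraint tractability. *ACM Trans. Comput. Theory*, 2017.
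- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- [Day69] A. Day. A characterization of modularity for congruence lattices of algebras. *Canad. Math. Bull.*, 1969.
- [DM15] A. Durand, S. Mengel. Structural tractability of counting of solutions to conjunctive queries. *Theory Comput. Syst.*, 2015.
- [DRW19] H. Dell, M. Roth, P. Wellnitz. Counting answers to existential questions. *ICALP*, 2019.
- [FG04] J. Flum, M. Grohe. The parameterized complexity of counting problems. *SIAM J. Comput.*, 2004.
- [FHMTW23] J. Fichte, M. Hecher, M. Morak, P. Thier, S. Woltran. Solving projected model counting by utilizing treewidth and its limits. *Artif. Intell.*, 2023.
- [FLP21] C. Feier, C. Lutz, M. Przybyłko. Answer counting under guarded TGDs. *ICDT*, 2021.
- [Gei68] D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.*, 1968.
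- [GMPST15] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, M. Tancer. Simplifying inclusion–exclusion formulas. *Combin. Probab. Comput.*, 2015.
- [HLMR24] J. Hodor, H. La, P. Micek, C. Rambaud. Quickly excluding an apex-forest. arXiv:2404.17306.
- [HM73] J. Hagemann, A. Mitschke. On $n$-permutable congruences. *Algebra Universalis*, 1973.
- [JCC98] P. Jeavons, D. Cohen, M. Cooper. Constraints, consistency and closure. *Artif. Intell.*, 1998.
- [MN23] I. Mannens, J. Nederlof. A fine-grained classification of the complexity of evaluating the Tutte polynomial on integer points parameterized by treewidth and cutwidth. *ESA*, 2023.
- [MSW17] D. Marx, P. Seymour, P. Wollan. Rooted grid minors. *J. Combin. Theory Ser. B*, 2017.
- [NW92] D. Naiman, H. Wynn. Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. *Ann. Statist.*, 1992.
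- [PS13] R. Pichler, S. Skritek. Tractable counting of the answers to conjunctive queries. *J. Comput. Syst. Sci.*, 2013.
- [PY99] C. Papadimitriou, M. Yannakakis. On the complexity of database queries. *J. Comput. Syst. Sci.*, 1999.
- [RV76] R. Rivest, J. Vuillemin. On recognizing graph properties from adjacency matrices. *Theoret. Comput. Sci.*, 1976.
- [SH85] R. Stearns, H. Hunt III. On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. *SIAM J. Comput.*, 1985.
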